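# The Minimax Regret of Parity-Regularized Pacing

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser bidding in repeated second-price auctions may want the impressions it wins to follow a target distribution over $m$ user categories. Celli, Colini-Baldeschi, Kroer and Sodomka model this with the *parity ray regularizer* and prove $O(\sqrt T)$ regret over $T$ i.i.d. auctions. Their bound grows linearly with the Lipschitz constant $L$ of the regularizer and with the inverse of the per-round budget. It therefore becomes vacuous when parity carries a large weight or the budget is small.

We show that the dependence on $L$ can be reduced to a square root, and that the dependence on the budget can be removed. For every concave Lipschitz regularizer, normalized to vanish at zero, and for values in $[0,1]$, we obtain regret $O(\sqrt{W\cdot\mathrm{OPT}}+W\log^2T)$. Here $W=O(1+Lm^{1/q})$ if $L$ is measured in the $\ell_q$ norm with $1\le q\le2$. For the $\ell_q$ parity ray regularizer we determine the minimax regret up to absolute constants: it is $\sqrt T\,\big(1+\min\{Lm^{1/q-1/2},\sqrt{Lm^{1/q}}\}\big)$, provided that $m$ and $Lm^{1/q}$ are at most $T/\log^2T$ and the per-round budget is at most $1/4$. Our algorithms submit paced bids, never overspend, and observe a price only after winning.

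## 1 Introduction

Pacing systems spread an advertiser's budget over a long sequence of auctions by shading its bids. Celli et al. [9] extended such systems to advertisers who also care about the composition of their audience. They penalize the distance between the vector of impressions won and the ray spanned by a target distribution. They optimize the resulting non-separable objective by dual mirror descent, and their main result [9, Theorem 2] is a regret bound of order $\sqrt T$.

The exponent of $T$ cannot be lowered in the worst case [4], but two other parameters decide whether the bound says anything. The first is the weight $L$ of the penalty. If the target is $(1-\delta,\delta)$, a surplus impression of the first category moves the allocation only $O(\delta)$ away from the ray. The weight must then be of order $1/\delta$ to outweigh the value of that impression. The second is the per-round budget $\rho$, which is tiny for a campaign that enters many auctions and wins few.

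Take the Euclidean penalty, values and prices in $[0,1]$, and $\rho\le1\le L$. With the best step size, the analysis of [9] gives
$$O\big(L\sqrt T/\rho\big).$$
The other guarantees we know of that hold for all distributions and all concave Lipschitz regularizers [2, 5] are also linear in $L$. Faster rates in $T$ require further structure and have instance-dependent constants. Appendix A discusses these results.

**Our contributions.** In the setting just described, we show that the optimal regret is
$$\Theta\Big(\sqrt{T\,L\,\min\{L,\sqrt m\}}\Big)\qquad\text{for every budget,}$$
as long as $m$ and $L\sqrt m$ are at most $T/\log^2T$. For example, with $m$ fixed and $L=\sqrt T$, the earlier bounds are no better than the trivial $O(T)$, while the optimal regret is $\Theta(T^{3/4})$.

First, we give an algorithm whose regret has square-root dependence on $L$ and no dependence on $\rho$ or on the range of prices (Theorem 1). It covers every regularizer admitted in [9]. Second, we remove the tuning parameter and replace $T$ in the leading term by the optimal reward (Theorem 2). Third, we prove a complementary bound for small weights (Theorem 3) and a lower bound that matches in $T$, $L$ and $m$ simultaneously (Theorem 4). All proofs are in Appendix B.

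## 2 Problem description

We use the model of [9]. Let $\Delta^m$ be the probability simplex and $\Delta^m_+=\{y\ge0:\|y\|_1\le1\}$. Write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$.

Requests $(v_t,p_t,c_t)$, $t=1,\dots,T$, are i.i.d. from an unknown distribution $\mathcal P$. Each consists of a value $v_t\in[0,\bar v]$, a price $p_t\ge0$, and a category vector $c_t\in\Delta^m$. The bidder knows $T$, $\bar v>0$, and its budget $\rho T>0$. We need neither finite support nor bounded prices.

The bidder sees $(v_t,c_t)$ and bids $b_t$. It wins ($x_t=1$) if $b_t>p_t$ and loses ($x_t=0$) if $b_t<p_t$, with ties broken arbitrarily. A negative bid is an abstention. The price is paid and observed only after a win. Given a regularizer $R:\Delta^m_+\to\mathbb R$, an allocation $x$ has reward
$$\sum_{t=1}^T(v_t-p_t)x_t+T\,R\Big(\frac1T\sum_{t=1}^Tc_tx_t\Big),$$
and it is feasible if $\sum_tp_tx_t\le\rho T$.

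Let $\mathrm{OPT}$ be the expected reward of the best feasible $x\in[0,1]^T$ in hindsight, and let $\mathrm{REW}$ be the expected reward of the algorithm. The regret is $\mathrm{OPT}-\mathrm{REW}$. We write
$$\Gamma=\mathrm{OPT}-T\,R(0)$$
for the advantage of the optimum over never bidding.

## 3 Parity ray regularizer

For a target $\hat x\in\Delta^m$ and a pseudo-distance $D$, the parity ray regularizer is $R(y)=-\min_{\gamma\in[0,1]}D(\gamma\hat x;y)$. Our upper bounds use only the following property.

**Assumption 1.** $R$ is concave and $L$-Lipschitz with respect to $\|\cdot\|_q$, for some $q\in[1,\infty]$.

Every regularizer allowed in [9] satisfies Assumption 1 and takes values in an interval $[-\bar r,0]$, so that $\Gamma\le(\bar v+\bar r)T$. The main example is
$$R_{L,q}(y)=-L\min_{\gamma\in[0,1]}\|\gamma\hat x-y\|_q ,$$
for which $\Gamma=\mathrm{OPT}\le\bar vT$ whatever the weight $L$.

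Let $\zeta\in\mathbb R^m$ have independent standard Laplace coordinates, and set
$$\omega=\mathbb E\|\zeta\|_q,\qquad K=\bar v+L,\qquad W=K+L\omega .$$
By Jensen's inequality $\omega\le q\,m^{1/q}$ for finite $q$. For $q=\infty$, $\omega$ is the $m$-th harmonic number.

## 4 Online allocation algorithm

Let $q'$ be the exponent conjugate to $q$, and let $\Lambda=\{\lambda:\|\lambda\|_{q'}\le L\}$. Then $|\langle\lambda,c\rangle|\le L$ for $\lambda\in\Lambda$ and $c\in\Delta^m$. Define
$$R^*(-\lambda)=\max_{y\in\Delta_+^m}\{R(y)+\langle\lambda,y\rangle\},\qquad h(\mu,\lambda)=\mathbb E_{\mathcal P}\big(v-(1+\mu)p-\langle\lambda,c\rangle\big)^+,$$
$$d(\lambda)=\inf_{\mu\ge0}\{h(\mu,\lambda)+\rho\mu\},\qquad \nu=\min_{\lambda\in\Lambda}\{R^*(-\lambda)+d(\lambda)\}.$$
The function $d$ is Lipschitz, and $0\le d\le K$ on $\Lambda$. We start from two standard duality facts [2, 5, 9].

**Lemma 1.** For $y\in\Delta^m_+$ we have $R(y)=\min_{\lambda\in\Lambda}\{R^*(-\lambda)-\langle\lambda,y\rangle\}$. Moreover, $\mathrm{OPT}\le T\nu$.

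The algorithm consists of one long phase followed by short repair phases. At the start of phase $k$ it summarizes the past by the convex function
$$J_k(\lambda)=T\,R^*(-\lambda)+\sum_{t\text{ before phase }k}x_t\big(v_t-p_t-\langle\lambda,c_t\rangle\big).$$
By Lemma 1, $\min_\Lambda J_k$ is the reward the bidder would receive if it stopped there.

A call to $\mathrm{Phase}(n,\eta,J)$ lasts $n$ rounds, which we renumber $1,\dots,n$. Each round has two steps.

**Primal decision.** Given multipliers $\mu_t\ge0$ and $\lambda_t\in\Lambda$, bid
$$b_t=\frac{v_t-\langle\lambda_t,c_t\rangle}{1+\mu_t}.\tag{1}$$
Let $u_t(\lambda)=v_t-(1+\mu_t)p_t-\langle\lambda,c_t\rangle$. Since $u_t(\lambda_t)=(1+\mu_t)(b_t-p_t)$, we have $x_tu_t(\lambda_t)=u_t(\lambda_t)^+$.

**Dual variables update.** The budget multiplier is an explicit function of the unspent allowance $s_t$:
$$s_t=\eta\rho n+(1+\eta)\rho t-\sum_{j<t}p_jx_j,\qquad \mu_t=\frac K{s_t}+\frac{K\rho n}{2s_t^2}.\tag{2}$$
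The parity multiplier is a mean perturbed leader for the surrogate losses $\ell_j(\lambda)=x_j\big(u_j(\lambda)+2\eta\,u_j(\lambda)^+\big)$:
$$\lambda_t=\mathbb E_\zeta\Big[\arg\min_{\lambda\in\Lambda}\Big\{\frac tnJ(\lambda)+\sum_{j<t}\ell_j(\lambda)-\frac{\langle\lambda,\zeta\rangle}{\eta}\Big\}\Big].\tag{3}$$
Here and below, ties between optimizers are broken lexicographically.

> **Algorithm 1.** Input: $\varepsilon\in(0,1/28]$.
>
> 1. Set $\eta_1=\varepsilon$ and $n_1=\lfloor(1-28\varepsilon)T\rfloor$.
> 2. For $k\ge1$, set $\eta_{k+1}=1/24$ and $n_{k+1}=\lfloor12\eta_kn_k\rfloor$.
> 3. For $k=1,2,\dots$, while $n_k\ge1$, run $\mathrm{Phase}(n_k,\eta_k,J_k)$ on the next $n_k$ auctions.
> 4. Abstain from any remaining auctions.

The long phase may end with an imbalance of order $\sqrt T$, which would cost $L\sqrt T$ if left in place. The surrogate losses ensure that, apart from a cost of $L\omega/\varepsilon$, the error could be undone by buying an $O(\varepsilon)$ fraction of the impressions already won a second time. A fresh stretch of $O(\varepsilon T)$ auctions offers a substitute for that purchase. Each repair phase leaves an error of its own, which the next phase repairs in turn.

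### 4.1 Regret bound

The first two lemmas hold for every sequence of requests.

**Lemma 2.** For any $\eta>0$ and any choice of $\lambda_t\in\Lambda$, rules (1) and (2) satisfy
$$\sum_{t=1}^np_tx_t\le(1+2\eta)\rho n\qquad\text{and}\qquad\sum_{t=1}^n\mu_t(\rho-p_tx_t)\le\frac K\eta .$$

**Lemma 3.** Let $\eta\le1/5$, and let $J$ be convex and continuous. In $\mathrm{Phase}(n,\eta,J)$, every $\lambda\in\Lambda$ satisfies
$$\sum_{t=1}^n\Big(u_t(\lambda_t)^++\frac{J(\lambda_t)}n\Big)\le J(\lambda)+\sum_{t=1}^nx_tu_t(\lambda)+2\eta\sum_{t=1}^nx_tu_t(\lambda)^++\frac{L\omega}\eta .$$

The usual stability term, of order $\eta Ln$, has been replaced by one that depends on the comparator $\lambda$. The next lemma bounds it by the dual value of future rounds.

**Lemma 4.** For $n\ge1$ i.i.d. requests there is a random variable $Z$ with $\mathbb EZ\le L\omega+5K$ and the following property. Simultaneously for all $\lambda\in\Lambda$ and all $x\in[0,1]^n$ with $\sum_tp_tx_t\le2\rho n$,
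$$\sum_{t=1}^nx_t\big(v_t-p_t-\langle\lambda,c_t\rangle\big)^+\le6n\,d(\lambda)+Z .$$

Together these give the main result.

**Theorem 1.** Under Assumption 1, for every $\mathcal P$, $\rho>0$ and $T\ge1$, Algorithm 1 respects the budget and
$$\mathrm{OPT}-\mathrm{REW}\le28\,\varepsilon\,\Gamma+W\Big(\frac1\varepsilon+3+26\log_2T\Big).$$
If $U>0$ is an upper bound on $\Gamma$, the choice $\varepsilon=\min\{1/28,\sqrt{W/(28U)}\}$ gives regret at most
$$11\sqrt{WU}+W(31+26\log_2T).$$

For $R_{L,q}$ one can take $U=\bar vT$. For fixed $m$ and $\bar v$, the regret is then sublinear whenever $L=o(T/\log T)$, however small the budget. The parameter $\varepsilon$ can also be learned.

**Theorem 2.** Under Assumption 1, there is a budget-feasible algorithm that uses no information about $\Gamma$ and has regret $O(\sqrt{W\Gamma}+W\log^2T)$ for all $T\ge2$. The implied constant is absolute.

When the weight is small relative to the number of categories, it is better to combine rule (2) with gradient descent on $\lambda$.

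**Theorem 3.** Under Assumption 1 with $q\in[1,2]$, there is a budget-feasible algorithm with regret at most $7(\bar v+Lm^{1/q-1/2})\sqrt T$.

### 4.2 Lower bound

**Theorem 4.** There are absolute constants $c_0,T_0>0$ for which the following holds. Let $T\ge T_0$, $m\ge2$, $L>0$ and $q\in[1,\infty]$ satisfy
$$\max\{m,\;Lm^{1/q}/\bar v\}\le T/\log^2T.\tag{4}$$
Let $R=R_{L,q}$, with $\hat x$ uniform on the first $2\lfloor m/2\rfloor$ categories.

1. For every $\rho>0$, some finitely supported $\mathcal P$ forces regret at least $c_0\sqrt T\min\{Lm^{1/q-1/2},\sqrt{\bar vLm^{1/q}}\}$.
2. For every $\rho\le\bar v/4$, some finitely supported $\mathcal P$ forces regret at least $c_0\bar v\sqrt T$.

Both bounds hold even for online algorithms that know $\mathcal P$, see $p_t$ before deciding, and allocate fractionally.

**Corollary 1.** Let $q\in[1,2]$, $m\ge2$, $T\ge T_0$ and $\rho\le\bar v/4$, and assume (4). The minimax regret for $R_{L,q}$, with the worst case taken over distributions and targets, is
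$$\Theta\Big(\sqrt T\,\Big(\bar v+\min\Big\{Lm^{1/q-1/2},\ \sqrt{\bar vLm^{1/q}}\Big\}\Big)\Big),$$
with absolute constants. If $L\ge\bar v$, the same holds for every $\rho>0$.

For $2<q<\infty$, under (4), Theorems 1 and 4 match up to a factor depending only on $q$ when $L\ge\bar vm^{1-1/q}$. We do not determine the rate for smaller weights in that range of $q$, nor whether the additive term $W\log T$ is needed.

## 5 Regularized pacing within a paced-auction framework

The bid (1) has the form proposed in [9]: an additive adjustment for the category, followed by a multiplicative pacing factor. Prices enter (2), (3) and $J_k$ only in rounds with $x_t=1$. A proxy bidder can therefore run our algorithms from its own record of wins and payments.

Rule (2) takes constant time. Rule (3) costs more than a mirror descent step, because it averages solutions of convex programs over $\Lambda$. Exact integration is not required. Replacing the expectation by an average over $N$ fresh samples adds at most $2LT/\sqrt N$ to the bound of Theorem 1, as shown after its proof.

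## A Related works

Apart from [9], the closest results are the following.

- Agrawal and Devanur [2] reduce concave objectives to online learning over the dual ball, and we follow that reduction. Their regret is linear in $L$, and their general constraints are soft. For packing problems with linear rewards they obtain a $1-O(\varepsilon)$ ratio, as Kleinberg [14] did for the multiple-choice secretary problem. Theorem 1 is a guarantee of that kind for regularized objectives, which need not be monotone.
- Balseiro, Lu and Mirrokni [5] introduce regularized allocation with hard constraints, together with the dual descent scheme on which [9] builds. Their model allows several resources and general actions. Their bound is linear in $L$ and grows as the per-round budget shrinks.
- Ma et al. [16] obtain $O(\log T)$ regret for regularized allocation under second-order growth and non-degeneracy conditions. Other structural assumptions give fast rates for welfare objectives [6] and for linear objectives [12, 15, 19]. The constants in these results depend on the instance. Theorem 4 shows that no such rate holds uniformly in our setting.

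Several ingredients of the proofs have precedents. The perturbed leader is due to Kalai and Vempala [13]. Abernethy et al. [1] derive first-order bounds from bounded density ratios, and Mayo [17] applies this argument to the mean perturbed leader in online linear optimization. Regret bounds for signed losses in terms of the comparator's own losses appear in [3, 8]. Lemma 3 is a one-sided bound of this type. Re-solving at shrinking intervals near the end of the horizon is used in [6, 7]. Fikioris et al. [11] avoid overspending by making the bid an affine function of the unspent allowance, and rule (2) uses a related safeguard.

The intuition that giving up a small fraction of the steps can confine a random walk comes from online thinning [10, 18]. Our problem adds an unknown distribution, an unknown optimal selection rule, and a hard budget. Finally, our lower bound uses the rare marginal type of Arlotto and Gurvich [4]. Part 2 of Theorem 4 is essentially their bound.

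## B Omitted proofs

We write $\mathbb E_{t-1}$ for expectation given the history before round $t$. The vector $\zeta/\eta$ has density proportional to $e^{-\eta\|y\|_1}$. Hence, for measurable $f\ge0$, $c\in\Delta^m$ and $a\ge0$,
$$e^{-\eta a}\,\mathbb Ef(\zeta/\eta)\le\mathbb Ef(\zeta/\eta+ac)\le e^{\eta a}\,\mathbb Ef(\zeta/\eta).\tag{5}$$

### Proof of Lemma 1

The inequality $R(y)\le R^*(-\lambda)-\langle\lambda,y\rangle$ holds by definition. The function $y\mapsto\max_{z\in\Delta_+^m}\{R(z)-L\|y-z\|_q\}$ is a concave $L$-Lipschitz extension of $R$ to $\mathbb R^m$. Any supergradient $-\lambda$ of this extension at $y$ has $\lambda\in\Lambda$ and attains equality.

For feasible $x$, $\mu\ge0$ and $\lambda\in\Lambda$, the same inequality bounds the reward by
$$\sum_t\big(v_t-(1+\mu)p_t-\langle\lambda,c_t\rangle\big)^++\mu\rho T+TR^*(-\lambda).$$
Take expectations and optimize over $\mu$ and $\lambda$. ∎

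### Proof of Lemma 2

Put $\kappa=K\rho n/2$, so that $\mu_t=K/s_t+\kappa/s_t^2$. Let $s_0'=\eta\rho n$ and $s'_t=s_t-p_tx_t$. Then $s_t=s'_{t-1}+(1+\eta)\rho$.

Suppose that $s'_{t-1}>0$. A win implies $u_t(\lambda_t)\ge0$, so $\mu_tp_tx_t\le K$. Therefore
$$\mu_ts'_t\ge\mu_ts_t-K=\kappa/s_t>0 .$$
By induction all $s'_t$ are positive, and $s'_n>0$ gives the spending bound. The same inequality yields
$$\frac\kappa{s'_t}-\frac\kappa{s_t}=\frac{\kappa\,p_tx_t}{s_ts'_t}\le\mu_tp_tx_t .$$
By the AM–GM inequality, $K/s_t\le\eta\kappa/s_t^2+K^2/(4\eta\kappa)$. Hence
$$\rho\mu_t\le(1+\eta)\rho\frac\kappa{s_t^2}+\frac K{2\eta n}\le\frac\kappa{s'_{t-1}}-\frac\kappa{s_t}+\frac K{2\eta n}.$$
Subtracting and summing over $t$, we get $\sum_t\mu_t(\rho-p_tx_t)\le\kappa/s'_0+K/(2\eta)=K/\eta$. ∎

### Proof of Lemma 3

Fix the requests. All expectations in this proof are over $Y=\zeta/\eta$. Define
$$\Phi_t=\mathbb E\min_{\lambda\in\Lambda}\Big\{\frac tnJ(\lambda)+\sum_{j\le t}\ell_j(\lambda)-\langle\lambda,Y\rangle\Big\}.$$
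Then $\Phi_0=-L\omega/\eta$. Since $\mathbb EY=0$, we also have $\Phi_n\le J(\lambda)+\sum_t\ell_t(\lambda)$ for every $\lambda\in\Lambda$. It thus suffices to prove
$$\Phi_t-\Phi_{t-1}\ge J(\lambda_t)/n+u_t(\lambda_t)^+.\tag{6}$$

Let $F=\frac tnJ+\sum_{j<t}\ell_j$, and let $\hat\lambda(y)$ minimize $F(\lambda)-\langle\lambda,y\rangle$ over $\Lambda$, so that $\lambda_t=\mathbb E\hat\lambda(Y)$. For $a\in\mathbb R$ put
$$g_y(a)=\min_{\lambda\in\Lambda}\{F(\lambda)-\langle\lambda,y\rangle+a\,u_t(\lambda)\}.$$
Evaluating the objective of $\Phi_{t-1}$ at $\hat\lambda(Y)$ and using the convexity of $J$ gives
$$\mathbb Eg_Y(0)\ge\Phi_{t-1}+\mathbb EJ(\hat\lambda(Y))/n\ge\Phi_{t-1}+J(\lambda_t)/n .$$
If $x_t=0$, then $\Phi_t=\mathbb Eg_Y(0)$ and $u_t(\lambda_t)^+=0$, so (6) holds.

Now let $x_t=1$. Then $\ell_t=\max_{1\le a\le1+2\eta}a\,u_t$, and so $\Phi_t\ge\mathbb E\max_{1\le a\le1+2\eta}g_Y(a)$. Set $\varphi(y)=u_t(\hat\lambda(y))$. The minimum defining $g_y(a)$ is attained at $\hat\lambda(y+ac_t)$. Thus $\varphi(y+ac_t)$ is a supergradient of the concave function $g_y$ at $a$, and it is nonincreasing in $a$. It follows that
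$$\max_{1\le a\le1+2\eta}g_y(a)-g_y(0)=\int_0^{1+2\eta}\varphi(y+ac_t)^+\,da-\int_0^1\varphi(y+ac_t)^-\,da .$$
By (5), the expectation of the right side at $y=Y$ is at least $I_+\mathbb E\varphi(Y)^+-I_-\mathbb E\varphi(Y)^-$, where
$$I_+=\int_0^{1+2\eta}e^{-\eta a}da\ge1+2\eta-\tfrac\eta2(1+2\eta)^2\ge1+\eta,\qquad I_-=\int_0^1e^{\eta a}da\in[1,1+\eta].$$
Since $I_+\ge I_-$ and $u_t$ is affine,
$$\Phi_t-\mathbb Eg_Y(0)\ge I_-\,\mathbb E\varphi(Y)=I_-\,u_t(\lambda_t).\tag{7}$$
The bidder won, so $u_t(\lambda_t)\ge0$. As $I_-\ge1$, inequality (6) follows. ∎

### Proof of Lemma 4

**A fixed budget multiplier.** Fix $\mu\ge0$, and let $w_t(\lambda)=v_t-(1+\mu)p_t-\langle\lambda,c_t\rangle$, which is at most $K$ on $\Lambda$. Define
$$Q_t(\mu)=\mathbb E_\zeta\max_{\lambda\in\Lambda}\Big\{\sum_{j\le t}w_j(\lambda)^+-6t\,h(\mu,\lambda)-\langle\lambda,\zeta\rangle\Big\}.$$
Then $Q_0=L\omega$. Since $\mathbb E\zeta=0$,
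$$\sum_{t\le n}w_t(\lambda)^+\le6n\,h(\mu,\lambda)+Q_n(\mu)\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$

Let $\check\lambda(y)$ maximize $\sum_{j<t}w_j(\lambda)^+-6t\,h(\mu,\lambda)-\langle\lambda,y\rangle$ over $\Lambda$, and let $\Psi(y)$ be the maximum. Neither depends on request $t$. Put
$$\xi_t=\mathbb E_\zeta\,w_t(\check\lambda(\zeta))^+\in[0,K].$$
Then $\mathbb E_{t-1}\xi_t=\mathbb E_\zeta h(\mu,\check\lambda(\zeta))$. Evaluating the objective of $Q_{t-1}$ at $\check\lambda(\zeta)$ gives
$$\mathbb E_\zeta\Psi(\zeta)\le Q_{t-1}-6\,\mathbb E_{t-1}\xi_t .$$

If $w_t$ is added to the objective defining $\Psi(y)$, the new maximum is attained at $\check\lambda(y+c_t)$. It is therefore at most $\Psi(y)+w_t(\check\lambda(y+c_t))$. If $w_t^+=\max\{0,w_t\}$ is added instead, the maximum is at most $\Psi(y)+w_t(\check\lambda(y+c_t))^+$. Applying (5) with $\eta=a=1$, we obtain
$$Q_t-Q_{t-1}\le e\,\xi_t-6\,\mathbb E_{t-1}\xi_t\le3\big(\xi_t-2\,\mathbb E_{t-1}\xi_t\big).$$
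Because $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E_{t-1}e^{\xi_t/K}\le\exp(2\mathbb E_{t-1}\xi_t/K)$. Iterating over $t$ yields
$$\mathbb E\exp\Big(\frac{Q_n(\mu)-L\omega}{3K}\Big)\le1 .$$

**All budget multipliers.** For integers $i\ge1$ let $\mu^{(i)}=iK/(\rho n)$, and set $Z'=\sup_{i\ge1}\{Q_n(\mu^{(i)})-3iK\}$. Then
$$\mathbb E\exp\Big(\frac{Z'-L\omega}{3K}\Big)\le\sum_{i\ge1}e^{-i}<1,$$
so $\mathbb EZ'\le L\omega$ by Jensen's inequality.

Given $\mu\ge0$, choose $i$ with $\mu\le\mu^{(i)}\le\mu+K/(\rho n)$. Use (8) at $\mu^{(i)}$, the spending bound on $x$, and the fact that $h$ is nonincreasing in $\mu$:
$$\begin{aligned}\sum_tx_t\big(v_t-p_t-\langle\lambda,c_t\rangle\big)^+&\le6n\,h(\mu^{(i)},\lambda)+Q_n(\mu^{(i)})+2\mu^{(i)}\rho n\\&\le6n\,h(\mu,\lambda)+Z'+5iK\\&\le6n\big(h(\mu,\lambda)+\rho\mu\big)+Z'+5K .\end{aligned}$$
Take the infimum over $\mu$ and set $Z=Z'+5K$. ∎

### Proof of Theorem 1

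**Feasibility.** We have $n_2\le12\varepsilon T$, and $n_{k+1}\le n_k/2$ for $k\ge2$. Hence
$$\sum_k(1+2\eta_k)n_k\le(1+2\varepsilon)(1-28\varepsilon)T+\tfrac{13}{12}\cdot24\varepsilon T\le T .$$
So the phases fit in the horizon, and by Lemma 2 they spend at most $\rho T$ in total. Since $n_2\le T/2$, at most $\log_2T$ phases follow the first.

**One phase.** Define
$$V_k=\min_{\lambda\in\Lambda}\{J_k(\lambda)+n_kd(\lambda)\}.$$
At the first $k$ with $n_k=0$, this is the realized reward of the algorithm. For a phase with $n_k\ge1$, let
$$G_k=\sum_{t=1}^{n_k}\Big(u_t(\lambda_t)^++\rho\mu_t+\frac{J_k(\lambda_t)}{n_k}\Big).$$
The quantities $\mu_t$, $\lambda_t$ and $J_k$ are determined before round $t$. Each summand therefore has conditional mean
$$h(\mu_t,\lambda_t)+\rho\mu_t+J_k(\lambda_t)/n_k\ge V_k/n_k ,$$
and so $\mathbb EV_k\le\mathbb EG_k$.

In the other direction, note that $J_k(\lambda)+\sum_tx_tu_t(\lambda)=J_{k+1}(\lambda)-\sum_t\mu_tp_tx_t$. Lemmas 3 and 2 then give, for every $\lambda\in\Lambda$,
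$$G_k\le J_{k+1}(\lambda)+2\eta_k\sum_tx_tu_t(\lambda)^++W/\eta_k .$$
We have $u_t(\lambda)\le v_t-p_t-\langle\lambda,c_t\rangle$, and the phase spends at most $2\rho n_k$. By Lemma 4, the middle term is at most
$$12\eta_kn_kd(\lambda)+2\eta_kZ\le n_{k+1}d(\lambda)+K+2\eta_kZ .$$
These bounds hold for all $\lambda$ at once, so we may minimize over $\lambda$ before taking expectations. Since $K+2\eta_k(L\omega+5K)\le2W$, we conclude that
$$\mathbb EV_k\le\mathbb EG_k\le\mathbb EV_{k+1}+W(1/\eta_k+2).\tag{9}$$

**Final step.** Summing (9) over the phases gives $\mathrm{REW}\ge V_1-W(1/\varepsilon+2+26\log_2T)$. Because $R^*(-\lambda)\ge R(0)$ and $0\le d\le K$,
$$V_1\ge(1-28\varepsilon)T\nu+28\varepsilon TR(0)-K .$$
Therefore
$$\mathrm{REW}\ge(1-28\varepsilon)T\nu+28\varepsilon TR(0)-W(1/\varepsilon+3+26\log_2T).\tag{10}$$
The first claim follows from $T\nu\ge\mathrm{OPT}$. For the second, use $28\varepsilon U\le\sqrt{28WU}$, $W/\varepsilon\le28W+\sqrt{28WU}$ and $2\sqrt{28}<11$. ∎

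*Sampling in (3).* Suppose the bid uses the average $\tilde\lambda_t\in\Lambda$ of $N$ independently sampled minimizers. Let $\delta_t=|\langle\tilde\lambda_t-\lambda_t,c_t\rangle|$, so that $\mathbb E\delta_t\le L/\sqrt N$. Lemma 2 still applies. A loss now implies $u_t(\lambda_t)\le\delta_t$, and a win implies $u_t(\lambda_t)\ge-\delta_t$. By (7) and $1\le I_-\le2$, inequality (6) holds up to an error of $2\delta_t$. The rest of the proof is unchanged, so the regret bound grows by at most $2LT/\sqrt N$.

### Proof of Theorem 2

Subtracting a constant from $R$ changes neither the regret nor $\Gamma$, so assume $R(0)=0$. Then $R^*\ge0$ and $\Gamma=\mathrm{OPT}$. By Lemma 1, $\min_\Lambda R^*(-\lambda)=0$, so $0\le\nu\le K$.

**The algorithm.** Split the horizon into blocks of lengths $T_j=2^j$, $j\ge1$, truncating the last one. In block $j$, run Algorithm 1 afresh with horizon $T_j$, budget $\rho T_j$ and parameter $\varepsilon_j$. Let $S_j$ be the value of $G_1$ in that block. It is observable, because $u_t(\lambda_t)^+=x_tu_t(\lambda_t)$. Set
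$$1/\varepsilon_1=56,\qquad1/\varepsilon_{j+1}=56+\sqrt{S_j/W}.$$
By concavity of $R$, the total reward is at least the sum of the block rewards. Applying (10) conditionally in each block gives
$$T\nu-\mathrm{REW}\le28\sum_jT_j\nu\,\mathbb E\varepsilon_j+W\sum_j\mathbb E[1/\varepsilon_j]+O(W\log^2T).\tag{11}$$

**The first sum.** We may assume $\nu>0$. Consider a block $j$ other than the last. Its first phase has at least $T_j/2$ rounds. Each summand of $S_j$ is a variable in $[0,K]$ plus a nonnegative quantity fixed before the round, and its conditional mean is at least $\nu$. Using $e^{-z}\le1-z/2$ on $[0,1]$ round by round, we get
$$\mathbb Ee^{-S_j/W}\le e^{-T_j\nu/(4W)}.$$
Put $z_j=T_j\nu/(8W)$. Markov's inequality gives $\Pr(S_j\le Wz_j)\le e^{-z_j}$, and hence
$$\mathbb E\varepsilon_{j+1}\le z_j^{-1/2}+e^{-z_j}\le2z_j^{-1/2}.$$
Thus $T_{j+1}\nu\,\mathbb E\varepsilon_{j+1}=O(\sqrt{WT_j\nu})$. The first block contributes at most $K$. The first term of (11) is therefore $O(\sqrt{WT\nu}+W)$.

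**The second sum.** Let $a_j=\mathbb E[1/\varepsilon_j]$. The expected reward of block $j$ is at most $T_j\nu$. Chaining (9) from $G_1$ onward gives
$$\mathbb ES_j\le T_j\nu+W(a_j+2+26\log_2T).$$
By Jensen's inequality and $\sqrt{a_j}\le(a_j+1)/2$,
$$a_{j+1}\le a_j/2+\sqrt{T_j\nu/W}+O(\log T).$$
Summing over the $O(\log T)$ blocks gives $\sum_ja_j=O(\sqrt{T\nu/W}+\log^2T)$.

**Final step.** We have shown that $T\nu-\mathrm{REW}=O(\sqrt{WT\nu}+W\log^2T)$. This is at most $T\nu/2+O(W\log^2T)$, and $\mathrm{REW}\le\mathrm{OPT}$. Hence $T\nu\le2\,\mathrm{OPT}+O(W\log^2T)$. Substitute this into the bound and use $\mathrm{OPT}\le T\nu$. ∎

### Proof of Theorem 3

Let $r=Lm^{1/q-1/2}\ge L$, the Euclidean radius of $\Lambda$. If $T<16$, never bidding has regret at most $KT\le4K\sqrt T$, which suffices.

Otherwise, set $\eta=T^{-1/2}$ and $n=\lfloor T/(1+2\eta)\rfloor\ge T/2$. Follow (1) and (2) for $n$ rounds and then abstain. Lemma 2 gives feasibility. Choose $\lambda_t$ by projected online gradient descent on $\Lambda$, started at $0$, with the convex losses $x_tu_t(\lambda)+(T/n)R^*(-\lambda)$. These losses are $3$-Lipschitz in the Euclidean norm. With step size $r/(3\sqrt n)$, the standard analysis [20] bounds the regret against every $\lambda\in\Lambda$ by $3r\sqrt n$.

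Define $G_1$ and $J_2$ as in the proof of Theorem 1. The gradient descent bound and Lemma 2 give
$$G_1\le\min_\Lambda J_2+3r\sqrt T+K\sqrt T ,$$
and $\min_\Lambda J_2$ is the realized reward. As before,
$$\mathbb EG_1\ge\min_{\lambda\in\Lambda}\{TR^*(-\lambda)+nd(\lambda)\}\ge T\nu-K(2\sqrt T+1).$$
The regret is thus at most $(4K+3r)\sqrt T\le7(\bar v+r)\sqrt T$. ∎

### Proof of Theorem 4

**A single market.** Both instances are built from markets with a total supply $A$, a high demand $H$ worth $2\beta$ per unit, and a marginal demand $M$ worth $\beta$ per unit. For some $\theta\in(0,1]$ and $\sigma\ge1$, each market has two properties:

- $X=A-H$ is a sum of $T$ i.i.d. centered terms in $[-1,1]$, one determined by each request, and $\sigma^2\le\operatorname{Var}X\le2\sigma^2$.
- Each request is marginal with probability $\sigma/(\theta T)$, and in that case it adds $\theta$ to $M$.

The best way to match demand to supply has value
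$$V=\beta\big(\min\{A,H\}+\min\{A,H+M\}\big).$$
Suppose an online algorithm takes amounts $A'\le A$, $H'\le H$ and $M'\le M$. Set $\alpha=2\beta$ if $X\le0$, $\alpha=0$ if $X>M$, and $\alpha=\beta$ otherwise. Define
$$V'=2\beta H'+\beta M'-\alpha(H'+M'-A').$$
We claim that there are absolute constants $c_1,\sigma_0>0$ such that
$$\mathbb E[V-V']\ge c_1\beta\sigma\qquad\text{whenever }\sigma\ge\sigma_0.\tag{12}$$

Checking the three values of $\alpha$ gives
$$V-V'\ge\beta M'\,\mathbf 1\{X\le0\}+\beta(M-M')\,\mathbf 1\{X>M\}.$$
The right side equals $\beta\theta$ times the sum, over marginal rounds $t$, of
$$E_t=x_t\mathbf 1\{X\le0\}+(1-x_t)\mathbf 1\{X>M\}.$$

Fix $t\le T/2$ and condition on round $t$ being marginal. By Chebyshev's inequality, $M>3\sigma$ has probability at most $1/\sigma$. Likewise, with probability at least $3/4$, the first $t$ terms of $X$ sum to at most $3\sigma$ in absolute value.

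The sum of the remaining terms is independent of the past and of $x_t$, and its variance is at least $\sigma^2/2$. By the Berry–Esseen theorem it exceeds $6\sigma$ with probability at least $c_2-O(1/\sigma)$, where $c_2=\Pr(\mathcal N(0,1)>6\sqrt2)$. The same holds for falling below $-6\sigma$. Whatever $x_t$ is, the conditional mean of $E_t$ is therefore at least $\frac34c_2-O(1/\sigma)$. Summing over $t\le T/2$ proves (12).

**Part 1.** Set
$$k=\lfloor m/2\rfloor,\quad\beta=\tfrac12L(2k)^{1/q-1},\quad\theta=\min\Big\{1,\frac{\bar v}{2\beta}\Big\},\quad\pi=\frac1{11k},\quad\sigma=\sqrt{\theta\pi T}.$$
By (4), $\pi T\ge\sigma^2\ge\frac2{11}\log^2T$, so $\sigma\ge\max\{1,\sigma_0\}$ for large $T$. All prices are zero. Each market $i\in\{1,\dots,k\}$ has four request types, where $e_j$ denotes the $j$-th unit vector.

| Type | Probability | Value | Category vector |
|---|---|---|---|
| supply | $\theta\pi$ | $0$ | $e_{2i}$ |
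| high | $\pi$ | $2\beta\theta$ | $(1-\theta)\hat x+\theta e_{2i-1}$ |
| marginal | $\pi/\sigma$ | $\beta\theta$ | $(1-\theta)\hat x+\theta e_{2i-1}$ |
| filler | the rest of $1/k$, at least $8\pi$ | $0$ | $(e_{2i-1}+e_{2i})/2$ |

Let $A_i$ count the supply requests. Let $H_i$ and $M_i$ be $\theta$ times the numbers of high and marginal requests. Each market then has the two properties above.

To bound the algorithm's reward, let $\lambda=\sum_i\alpha_i(e_{2i-1}-e_{2i})$. Then $\langle\lambda,\hat x\rangle=0$ and $\|\lambda\|_{q'}\le2\beta(2k)^{1-1/q}=L$. Hölder's inequality gives $R_{L,q}(y)\le-\langle\lambda,y\rangle$ for all $y$. On every sample path, the algorithm therefore earns at most $\sum_iV_i'$.

To bound $\mathrm{OPT}$, consider the event that every market has $A_i\le2\pi T$ and at least $4\pi T$ fillers. By Chernoff bounds it fails with probability at most $2ke^{-\pi T/3}$. On this event, take the best matching in each market. Apart from a multiple of $\hat x$, it places the same amount, at most $2\pi T$, on categories $2i-1$ and $2i$. Fillers raise both amounts to exactly $2\pi T$. The resulting allocation lies on the parity ray and earns $\sum_iV_i$.

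The hindsight optimum is always nonnegative, and $\sum_iV_i\le2\beta T$. So, by (12),
$$\mathrm{OPT}-\mathrm{REW}\ge c_1k\beta\sigma-4k\beta Te^{-\pi T/3}\ge\tfrac12c_1k\beta\sigma$$
for $T\ge T_0$. Finally,
$$k\beta\sigma=\sqrt{T/11}\,\min\big\{\beta\sqrt k,\ \sqrt{k\beta\bar v/2}\big\},$$
where $4k\beta=L(2k)^{1/q}$ and $m/3\le k\le m/2$. This proves Part 1.

**Part 2.** Let every request have category vector $\hat x$ and price $2\rho$, so that the penalty always vanishes. Set $\beta=\bar v/4$, $\theta=1$ and $\sigma=\sqrt T/2$. A request is high, with value $2\rho+2\beta$, with probability $1/2$. It is marginal, with value $2\rho+\beta$, with probability $\sigma/T$. Otherwise its value is $2\rho$.

The budget buys $A=T/2$ impressions, and $X=A-H$ has variance $\sigma^2$. The hindsight reward is $V$. Take $A'=A$. Feasibility gives $H'+M'\le A'$, so the algorithm earns at most $V'$. Now apply (12). ∎

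### Proof of Corollary 1

For $q\le2$ we have $W\le\bar v+3Lm^{1/q}$. Under (4) this gives $W\log T=O(\sqrt{W\bar vT})$. Theorem 1 with $U=\bar vT$ therefore yields regret $O\big((\bar v+\sqrt{\bar vLm^{1/q}})\sqrt T\big)$. The better of this bound and Theorem 3 is the claimed upper bound.

The lower bound is the larger of the two bounds in Theorem 4. If $L\ge\bar v$, both terms of the minimum are at least $\bar v$, so Part 1 alone suffices and no restriction on $\rho$ is needed. ∎
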